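# How Good Can the Odds Get? Near-Tight Bounds for Fixed-Sample Statistical Model Checking of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checking (SMC) bounds the maximal reachability probability of a Markov decision process (MDP) whose graph is known but whose probabilities can only be sampled. Meggendorfer, Weininger and Wienhöft asked for the narrowest sound interval, and saved many samples through Clopper-Pearson intervals and structural arguments. We study how much more can be saved when sample sizes are fixed in advance. Suppose that an MDP has $m$ transitions, each of probability at least $p$. Suppose also that some sound procedure, possibly designed for this very MDP, reaches a given precision with $k$ samples per state-action pair. How many does a general-purpose procedure need?

For fixed confidence, $p\le 1/8$, and $k$ at least a large constant times $\log(m)/p$, the worst-case answer is $\min\{mk,\ \sqrt m\,k+m^2/p\}$, up to a factor $O(\log m)$ in either direction. The lower bound holds for all sound procedures. Clopper-Pearson intervals achieve the first expression up to a logarithm. We achieve the second with a polynomial-time procedure that computes no confidence interval for any transition. On an explicit family, at high precision, it needs a factor $\Omega(\sqrt m\log m)$ fewer samples than every method that splits the confidence budget among the state-action pairs.

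## 1 Introduction

*Markov decision processes* (MDPs) describe systems that combine choice with chance. In each state a strategy picks an action, and the action determines a distribution over successors. The *value* is the largest probability with which a strategy reaches a goal. When the distributions are unknown, *statistical model checking* (SMC) samples them and returns an interval that contains the value with probability at least $1-\delta$.

*Model-based SMC.* The established approach divides the confidence budget $\delta$ among the distributions, computes a confidence set for each, and solves the resulting uncertain MDP [2]. Meggendorfer, Weininger and Wienhöft [15] refine it with Clopper-Pearson intervals and with ways of spending the budget on fewer transitions. On benchmarks, this saves up to two orders of magnitude in samples. Recent work adds sets for whole distributions that remain valid under adaptive stopping [12].

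*As small as possible.* The problem statement of [15, Sec. 2.2] asks for an interval that is as small as possible. A footnote explains why this is left informal: the width is random, and averaging it over MDPs would need a prior. It thus remains open how far the resulting algorithm is from the best one.

We make the question precise without a prior. For each MDP and precision, we take the least number $k$ of samples per state-action pair with which *any* sound procedure reaches that precision on that MDP. This procedure may be tailored to the MDP, but it must be sound for all MDPs with the same graph. We then ask how close one procedure can come to all tailored ones at once.

*Our contribution* answers this up to logarithmic factors, for reachability with a known graph, predetermined sample sizes and a fixed $\delta\le1/10$. Let $m$ be the number of transitions and $p$ a lower bound on their probabilities.

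*Firstly*, we determine the limits of the established approach (Sec. 3). Clopper-Pearson intervals always reach the precision with $O(mk\log m)$ samples per pair. On an explicit family, every choice of confidence sets and every division of the budget needs that many.

*Secondly*, we give a sound polynomial-time procedure that needs $O(\sqrt m\,k+m^2/p)$ samples per pair (Sec. 4). It knows neither $k$ nor $p$ nor the precision. The bound allows cycles and does not depend on the length of runs.

*Thirdly*, we prove that no sound procedure beats the better of these two bounds by more than logarithmic factors in the worst case, provided that $p\le1/8$ and $kp$ exceeds a constant times $\log m$ (Sec. 5).

*Relevance.* In this worst-case sense, the method of [15] is near-optimal when $kp\le m$. Beyond that point it can be improved, by a factor that grows to about $\sqrt m$ and then stops growing. Our constants are large and we report no experiments: the results locate the limits of SMC and do not yet give a practical tool.

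## 2 Preliminaries

Throughout, $\delta\in(0,1/10]$ is fixed. The letter $C$ denotes sufficiently large constants. They depend only on $\delta$, as do the constants in $O(\cdot)$ and $\Omega(\cdot)$.

### 2.1 Markov Decision Processes

A *topology* has an absorbing goal $\mathbf 1$, an absorbing sink $\mathbf 0$, and a finite set $S$ of further states, including the initial state $\hat s$. Each $s\in S$ has a finite non-empty set of actions, and each *pair* $c=(s,a)$ has a non-empty set of successors. A *transition* $e=(c,t)$ consists of a pair and one of its successors. We write $m$ for the number of transitions.

We assume that $S$ contains no end component, so every strategy reaches $\{\mathbf 0,\mathbf 1\}$ almost surely. This is no restriction (Sec. 6).

An *instance* $P$ gives each pair $c$ a distribution $P_c$ whose support is exactly its successor set. For $e=(c,t)$ we write $P_e=P_c(t)$. Strategies are memoryless and deterministic. Let $v^\pi(P)$ be the probability of reaching $\mathbf 1$ from $\hat s$ under $\pi$. The *value* is $v(P)=\max_\pi v^\pi(P)$.

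### 2.2 Statistical Guarantees and Tailored Procedures

A *procedure* with sample sizes $(n_c)$ knows the topology, receives $n_c$ independent samples from each $P_c$, and returns an interval. It may be randomised.

- It is *sound* if, for every instance $P$, the interval contains $v(P)$ with probability at least $1-\delta$.
- It *attains* $\varepsilon>0$ *at* $P$ if, under $P$, the interval has length at most $\varepsilon$ with probability at least $3/4$.

Let $\mathrm{OPT}(P,\varepsilon)$ be the least $k\ge1$ such that some sound procedure with $k$ samples per pair attains $\varepsilon$ at $P$.

> **Problem Statement: Matching All Tailored Procedures**
>
> **Input:** A size $m$, a probability $p$ and a sample size $k$.
>
> **Output:** The least number $N(m,p,k)$ with the following property. Every topology with at most $m$ transitions has one sound procedure, with $N(m,p,k)$ samples per pair, that attains $\varepsilon$ at $P$ whenever $\min_eP_e\ge p$ and $\mathrm{OPT}(P,\varepsilon)\le k$.

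Soundness is still required on instances with probabilities below $p$.

*The state of the art* is *rectangular* in the following sense. It fixes budgets $\delta_c$ with $\prod_c(1-\delta_c)\ge1-\delta$. For each pair, it computes a set that contains $P_c$ with probability at least $1-\delta_c$, whatever the instance. It then returns an interval containing the values of all instances in the product of these sets. This covers Hoeffding and Clopper-Pearson intervals, the improvements `Small Support` and `Independence` of [15], and the sets of [12] at a fixed sample size.

By *the Clopper-Pearson procedure* we mean the one that gives each transition the budget $\delta/m$ and returns the smallest such interval.

## 3 Limits of Estimating Distributions One by One

A standard two-point argument bounds what any improvement can save on any instance. The proofs for this section are in App. B.

**Proposition 1.** *The Clopper-Pearson procedure with $n\ge400\,m\ln(2m/\delta)\cdot\mathrm{OPT}(P,\varepsilon)$ samples per pair attains $\varepsilon$ at $P$.*

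Better confidence sets cannot reduce this overhead.

*Example 1 (Ladder).* The states $s_1,\dots,s_\ell$ have two actions each, and $\hat s=s_1$. Both actions of $s_i$ lead to $\mathbf 0$ or to $s_{i+1}$, where $s_{\ell+1}=\mathbf 1$. The first moves to $\mathbf 0$ with probability $1/\ell$, the second with probability $2/\ell$. Thus $m=4\ell$.

The reductions of [15, Sec. 4.2] save nothing here. There are no end components, no states of equal value, and no states in $S$ with a unique incoming pair. Collapsing $j$ consecutive states replaces $2j$ coins by $2^j\ge2j$ coins.

**Proposition 2.** *Let $P$ be the ladder, $m\ge C$ and $\varepsilon\le1/m$. Then $\mathrm{OPT}(P,\varepsilon)=O(\varepsilon^{-2})$, while every rectangular procedure needs $\Omega(\varepsilon^{-2}m\log m)$ samples per pair to attain $\varepsilon$ at $P$.*

## 4 Estimating the Value Directly

### 4.1 The Procedure

Rectangular procedures allow all estimates to err in the same direction. We instead solve several independent empirical MDPs and report the spread of the results. This follows the HulC method [11] and, for the separate choice and evaluation of a strategy, [14]. We add a check on the counts, which makes the procedure sound at every sample size.

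> **Procedure `Hull`.** Let $L=\lceil\log_{3/2}(2/\delta)\rceil$.
>
> 1. Split the samples into batches $0,\dots,L$, each with $\lfloor n_c/(L+1)\rfloor$ samples of pair $c$.
> 2. For each batch, let $K_e$ count the occurrences of transition $e$. Check that all $K_e>0$ and $\sum_e1/\lfloor\sqrt{K_e}\rfloor\le1/400$. If any batch fails, return $[0,1]$.
> 3. Let $\hat P_j$ be the empirical instance of batch $j$, and let $\hat\pi$ be optimal for $\hat P_0$.
> 4. Return $\big[\min_{1\le j\le L}v^{\hat\pi}(\hat P_j),\ \max_{1\le j\le L}v(\hat P_j)\big]$.

`Hull` solves $L+1$ MDPs and $L$ Markov chains, so it runs in polynomial time. We prove in App. C:

**Theorem 1.** *`Hull` is sound for all topologies and sample sizes. Suppose that some sound procedure with sample sizes $(k_c)$ attains $\varepsilon$ at $P$. Then so does `Hull`, provided that*
$$n_c\ge C\sqrt m\,k_c\ \text{ for all }c\qquad\text{and}\qquad\sum_{e=(c,t)}(n_cP_e)^{-1/2}\le 1/C .$$
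*In particular, $O\big(\sqrt m\cdot\mathrm{OPT}(P,\varepsilon)+m^2/\min_eP_e\big)$ samples per pair suffice.*

On the ladder with $\varepsilon\le m^{-5/4}$, this gives $O(\varepsilon^{-2}\sqrt m)$ samples per pair. By Prop. 2, that is a factor $\Omega(\sqrt m\log m)$ fewer than any rectangular procedure needs.

### 4.2 Why the Interval Is Narrow

The mere existence of a good tailored procedure forces the empirical MDP to be accurate for *all* strategies at once.

**Proposition 3.** *Suppose that a sound procedure with sample sizes $(k_c)$ attains $\varepsilon$ at $P$. Let $0<\beta\le1/24$, and draw one batch with sizes $b_c\ge1000\beta^{-5/2}\sqrt m\,k_c$ satisfying $\sum_e(b_cP_e)^{-1/2}\le\beta/1000$. With probability at least $1-6\beta$, the batch passes the check, and its empirical instance $\hat P$ satisfies*
$$|v^\pi(\hat P)-v^\pi(P)|\le\tfrac18\big(\varepsilon+v(P)-v^\pi(P)\big)\qquad\text{for all }\pi .$$

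*Hiding the noise.* The sampling error $\hat P-P$ is spread over many directions. A procedure with far fewer than $b_c/\sqrt m$ samples cannot tell $P$ from the random instances $P\pm10(\hat P-P)$. Since it is sound, their values rarely exceed $v(P)+\varepsilon$. If each $v^\pi$ were affine in the probabilities, this would prove the proposition.

*Using the structure.* The functions $v^\pi$ are not affine, because changing a probability changes how often each pair is visited. We show that this change, up to one reference vector per transition, is a multiple of the difference of two feasible flows. Hence the second-order error of every strategy is controlled by the largest first-order error, without a union bound over strategies. This step yields the additive term $m^2/p$, which turns out to be necessary up to a logarithm.

## 5 A Lower Bound for All Procedures

*Example 2 (Race).* There are two tracks, $u_1,\dots,u_\ell$ and $s_1,\dots,s_\ell$, with $\hat s=u_1$. Each $u_i$ has one action and each $s_i$ has two. Every action tosses a coin. Heads advances along the current track, and tails moves to the start of the other track. The first track ends in $\mathbf 1$ and the second in $\mathbf 0$. Thus $m=6\ell$.

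The two coins of $s_i$ have biases $2p(1\pm\theta_i)$. An optimal strategy picks the smaller one, so the value depends on roughly $\sum_i|\theta_i|$. A general procedure has to estimate this sum, which is hard when each $\theta_i$ is close to the noise level. A tailored procedure has two shortcuts. It can test that the coins are as expected, saving a factor of about $\sqrt m$. If the value is large, it can instead verify only the expected optimal strategy, saving a factor of about $m$.

App. D turns this example into the lower bound of our main theorem.

**Theorem 2.** *For all $m\ge C$, $0<p\le1/8$ and $k\ge C\log(m)/p$,*
$$\frac{\min\{mk,\ \sqrt m\,k+m^2/p\}}{C\log m}\ \le\ N(m,p,k)\ \le\ C\min\{mk\log m,\ \sqrt m\,k+m^2/p\}.$$
*The lower bound holds with at most two actions per state and two successors per pair, and even if the procedure is told $\varepsilon$.*

The upper bound is Prop. 1 together with Thm. 1. There are three regimes:

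| Range of $kp$ | $N(m,p,k)$ up to logarithms | Achieved by |
|---|---|---|
| $C\log m$ to $m$ | $mk$ | Clopper-Pearson |
| $m$ to $m^{3/2}$ | $m^2/p$ | `Hull` |
| above $m^{3/2}$ | $\sqrt m\,k$ | `Hull` |

> **Key Takeaway.** For coarse precision, Clopper-Pearson intervals have the best worst-case overhead up to logarithms. For fine precision, the best overhead is about $\sqrt m$, and no rectangular procedure achieves it.

## 6 Related Work and Extensions

The procedures of [2, 12, 15] certify the transition probabilities of the (possibly reduced) model and deduce the value. Petrik and Russel [16] observe, in a Bayesian setting, that such confidence regions are needlessly conservative. Khamaru et al. [9, 10] give instance-dependent estimates and confidence regions for discounted MDPs, with lower bounds from a single hardest alternative. Ariu et al. [1] test the value of a fixed strategy. We are not aware of earlier bounds on $N(m,p,k)$.

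Several of our tools come from statistics. Comparing an interval with the best sound interval at each parameter follows Cai, Low and Xia [5]. The hull of independent estimates goes back to Hartigan [6]. It needs a bound on the median bias [11], which we supply for MDPs. The second-moment argument of Lem. 4 and the quadratic statistic of Lem. 1 are standard in goodness-of-fit testing [7]. A similar square root of the dimension appears in resampling [20] and sample amplification [3].

The lower bound uses the moment-matching priors of [4, 13]. Its $\sqrt m$ regime transfers the known gap between testing identity and estimating distance [21] to MDPs. Bounding relative perturbations through spanning forests is also classical, see [19]. What we add is the comparison with every tailored procedure on every MDP (Prop. 3, through Lem. 3), and the construction showing that all three regimes are necessary.

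*End components.* Collapsing maximal end components preserves the value. It neither increases $m$ nor decreases the least probability. It also does not increase $\mathrm{OPT}(P,\varepsilon)$, since a tailored procedure can simulate the discarded observations according to $P$. Hence our upper bounds extend to topologies with end components.

*Sampling access.* An algorithm that samples adaptively or along runs, and uses each pair at most $n$ times, can be fed from $n$ samples per pair drawn beforehand. The lower bound therefore covers it. Conversely, `Hull` remains sound under any sampling strategy if it uses the first $n_c$ samples of each pair, with $n_c$ fixed in advance, and returns $[0,1]$ when some are missing. We make no claim about the *total* number of samples under adaptive allocation.

## 7 Conclusion

For fixed sample sizes, and in the parameter range of Thm. 2, we determined up to logarithms how closely one SMC procedure can match all tailored ones. The overhead falls from about $m$ to about $\sqrt m$ as the precision becomes finer, while that of rectangular procedures stays at $m\log m$. It remains to close the logarithmic gap, to treat adaptive allocation, and to reduce the constants of `Hull`.

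## A Constructing Tailored Procedures

**Lemma 1.** *Let $d\ge2$, $p_1,\dots,p_d\in[p,1)$, $I_1,I_2\subseteq\{1,\dots,d\}$ and $kp\ge C\log d$. Consider $k$ tosses of each of $d$ coins with biases $p_j(1+x_j)$, where $x$ is unknown. There is a test that accepts with probability at least $3/4$ if $x=0$, and with probability at most $\delta$ unless*
$$\max_j|x_j|\le\frac14,\qquad\sum_jx_j^2\le\frac{C\sqrt d}{kp},\qquad\Big|\sum_{j\in I_i}x_j\Big|\le C\sqrt{\frac d{kp}}\quad(i=1,2).\tag{1}$$

*Proof.* Let $\hat x_j$ be the frequency of heads divided by $p_j$, minus one. Define $\hat x_j'$ and $\hat x_j''$ likewise from two disjoint sets of $\lfloor k/2\rfloor$ tosses. Each has mean $x_j$ and variance at most $3(1+x_j)/(kp)$. Accept if $\max_j|\hat x_j|$, $U=\sum_j\hat x_j'\hat x_j''$ and $|\sum_{j\in I_i}\hat x_j|$ are each at most half the corresponding bound in (1).

If some $|x_j|>1/4$, acceptance requires $|\hat x_j-x_j|\ge|x_j|/2$. By Chebyshev's inequality, this has probability at most $12(1+x_j)/(kp\,x_j^2)\le240/(kp)\le\delta$.

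Otherwise all variances are at most $\omega=4/(kp)$. Then $U$ has mean $s=\sum_jx_j^2$ and variance at most $2\omega s+d\omega^2$, and the two sums have variance at most $d\omega$. If the second condition of (1) fails, Chebyshev's inequality bounds the probability of acceptance by $32/C+64/C^2$. If the third fails, it gives $16/C^2$. Both are at most $\delta$.

For $x=0$, the same variance bounds show that $U$ and the two sums exceed their thresholds with probability $O(1/C^2)$. Chernoff's bound gives $\Pr[\max_j|\hat x_j|>1/8]\le2d\exp(-kp/192)$. The total is at most $1/4$. ∎

Suppose that an interval of length $\varepsilon$ contains the value of every instance satisfying (1). Return this interval if the test accepts, and $[0,1]$ otherwise. This procedure is sound and attains $\varepsilon$ at the instance $x=0$. All our upper bounds on $\mathrm{OPT}$ arise in this way.

## B Proofs for Sec. 3

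### B.1 Proof of Proposition 1

Let $k=\mathrm{OPT}(P,\varepsilon)$. If $q$ lies in the Clopper-Pearson interval of $e$, Chernoff's bound gives $n\,\mathrm{kl}(\hat P_e\|q)\le\ln(2m/\delta)$. Also $(\sqrt{\hat P_e}-\sqrt q)^2\le\mathrm{kl}(\hat P_e\|q)$.

With probability at least $1-\delta$, all intervals contain the true probabilities. Then every instance $Q$ compatible with them satisfies
$$k\sum_e\big(\sqrt{P_e}-\sqrt{Q_e}\big)^2\le\frac{4km\ln(2m/\delta)}n\le\frac1{100}.$$
Squared Hellinger distance is subadditive over independent samples. So the laws of $k$ samples per pair under $P$ and under $Q$ have total variation distance at most $1/10$.

Fix two such instances $Q,Q'$, and run the tailored procedure on fresh samples from $P$. It misses each of $v(Q)$ and $v(Q')$ with probability at most $1/5$. Its length exceeds $\varepsilon$ with probability at most $1/4$. Hence some interval of length at most $\varepsilon$ contains both values, and $|v(Q)-v(Q')|\le\varepsilon$. ∎

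### B.2 Proof of Proposition 2

*Tailored procedure.* Apply Lem. 1 to the $2\ell$ probabilities of moving to $\mathbf 0$, with $p=1/\ell$ and $I_1$ the set of first actions. If $Q$ satisfies (1), the first actions remain optimal. Using $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$, we get
$$|v(Q)-v(P)|\le\Big|\ln\frac{v(Q)}{v(P)}\Big|=\Big|\sum_{j\in I_1}\ln\Big(1-\frac{x_j}{\ell-1}\Big)\Big|=O(k^{-1/2}).$$
So a large multiple of $\varepsilon^{-2}$ is a sufficient $k$. It meets the hypothesis of Lem. 1 because $\varepsilon\le1/m$.

*Rectangular procedures.* We have $\sum_c\delta_c\le-\ln(1-\delta)<1/9$. Hence at least $\ell/2$ first actions have $\delta_c\le1/\ell$. Put
$$\Delta=\min\Big\{\frac1{2\ell},\sqrt{\frac{\ln\ell}{8\ell n}}\Big\}.$$
For such a pair $c$, let $P^c$ arise from $P$ by raising its probability of moving to $\mathbf 0$ by $\Delta$. The likelihood ratio of the data under $P$ relative to $P^c$ has second moment at most $(1+2\ell\Delta^2)^n\le\ell^{1/4}$ under $P^c$.

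Under $P^c$, the set for $c$ misses the raised distribution with probability at most $1/\ell$. By Cauchy-Schwarz, it does so under $P$ with probability at most $\ell^{-3/8}$. By Markov's inequality and a union bound, the following has probability at least $8/9-2\ell^{-3/8}>1/2$: all sets contain the true distributions, and at least $\ell/4$ also contain the raised one.

Raise these coins one after another. The first actions stay optimal, and each step lowers the value by at least $\Delta(1-\frac3{2\ell})^\ell\ge\Delta/5$. So attaining $\varepsilon$ requires $\ell\Delta/20\le\varepsilon$. Since $\varepsilon<1/40$, this forces $n\ge\ell\ln\ell/(3200\,\varepsilon^2)$. ∎

## C Proofs for Sec. 4

### C.1 Perturbing the Probabilities

Fix an instance $P$. Let $\mu_Q^\pi(c)$ be the expected number of uses of pair $c$ under $\pi$ in the instance $Q$, starting from $\hat s$, and write $\mu^\pi=\mu_P^\pi$. For a vector $z$ indexed by pairs and a state $t\in S$, define the net outflow
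$$(Bz)(t)=\sum_az(t,a)-\sum_cz(c)P_c(t).$$
Write $1_t$ for the unit vector at $t$. We use two classical facts, which apply because there are no end components.

- **Flows** [8, Ch. 3]. The set $\mathcal F=\{\nu\ge0:B\nu=1_{\hat s}\}$ is the convex hull of the vectors $\mu^\pi$.
- **Forests** [17]. For fixed $\pi$ and $c$, the number $\mu_Q^\pi(c)$ is a quotient of two sums of products $\prod_{e\in F}Q_e$. The sums range over sets of spanning forests $F$ that do not depend on $Q$. Each forest contains at most one transition of each pair.

Write $Q=P+g$ and $h_e=g_e/P_e$. Fix a function $f$ on states with $f(\mathbf 1)=1$ and $f(\mathbf 0)=0$. For $c=(s,a)$ and $e=(c,t)$, put
$$X_c=g_c\cdot f,\qquad\gamma_c=f(s)-P_c\cdot f,\qquad d_e=P_e(1_t-P_c).$$
Summing the expected increments of $f$ along a run gives
$$v^\pi(Q)=f(\hat s)+\mu_Q^\pi\cdot(X-\gamma),\qquad v^\pi(P)=f(\hat s)-\mu^\pi\cdot\gamma.\tag{2}$$

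**Lemma 2.** *For every $\pi$ and $e=(c,t)$ there is a vector $z_e^\pi$, independent of $Q$ and $f$, with $|z_e^\pi|\le\mu^\pi$ entrywise and $Bz_e^\pi=\mu^\pi(c)\,d_e|_S$. It vanishes if $\mu^\pi(c)=0$. Whenever $\|h\|_1\le1/4$,*
$$\big|v^\pi(Q)-v^\pi(P)-\mu^\pi\cdot X\big|\le2\sum_e|h_e|\,\big|z_e^\pi\cdot(X-\gamma)\big|.$$

*Proof.* For $t\in S$, let $G_t$ be the vector of expected uses under $\pi$ in $P$ when starting from $t$. Then $BG_t=1_t$. The map $B$ is injective on vectors supported on the pairs chosen by $\pi$, and $B\mu_Q^\pi=1_{\hat s}+\sum_c\mu_Q^\pi(c)\,g_c|_S$. Therefore
$$\mu_Q^\pi-\mu^\pi=\sum_c\mu_Q^\pi(c)\sum_{t\in S}g_c(t)\,G_t.\tag{3}$$

Define $z_e^\pi=\mu^\pi(c)\sum_{t'\in S}d_e(t')G_{t'}$. It has the stated outflow. By (3), it is the derivative of $\mu_Q^\pi$ at $P$ when $P_c$ moves in direction $d_e$. In that direction, each forest product has logarithmic derivative $1-P_e$, $-P_e$ or $0$. A non-empty sum of such products thus has logarithmic derivative in $[-P_e,1-P_e]$, and a quotient of two sums has one in $[-1,1]$. This gives $|z_e^\pi|\le\mu^\pi$.

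If $\|h\|_1\le1/4$, each forest product changes by a factor between $3/4$ and $\exp(1/4)$, so $\mu_Q^\pi\le2\mu^\pi$. Since the entries of $g_c$ sum to zero, $g_c=\sum_th_{(c,t)}d_{(c,t)}$. Hence (3) reads $\mu_Q^\pi-\mu^\pi=\sum_er_eh_ez_e^\pi$ with $r_e\in[0,2]$. By (2), the quantity to be bounded is $|(\mu_Q^\pi-\mu^\pi)\cdot(X-\gamma)|$, and the claim follows. ∎

### C.2 Soundness

Consider one batch with sizes $b_c\ge1$. From now on $g=\hat P-P$, so $h$ and $X$ are random. Put $a_e=b_cP_e$ and $\eta=\sum_ea_e^{-1/2}$, and write $\mathrm{sd}$ for the standard deviation. We record three facts.

- **(F1)** $\mathbb E h_e^2\le1/a_e$, and hence $\mathbb E\|h\|_1\le\eta$.
- **(F2)** The $X_c$ are independent and centred, so $|z|\le\mu$ implies $\mathrm{sd}(z\cdot X)\le\mathrm{sd}(\mu\cdot X)$. For fixed vectors $z_e$, Cauchy-Schwarz gives $\mathbb E\sum_e|h_e||z_e\cdot X|\le\eta\max_e\mathrm{sd}(z_e\cdot X)$.
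- **(F3)** For fixed $\mu$ with $\mathrm{sd}(\mu\cdot X)>0$, the distribution function of $\mu\cdot X/\mathrm{sd}(\mu\cdot X)$ is within $\eta$ of the standard normal one.

To see (F3), write $\mu\cdot X$ as a sum of independent centred terms, one per sample. A sample showing $e=(c,t)$ contributes $y=\mu(c)(f(t)-P_c\cdot f)/b_c$, and the total variance is at least $a_ey^2$. So every term is at most $\eta\,\mathrm{sd}(\mu\cdot X)$ in absolute value. The Berry-Esseen theorem [18] bounds the distance by $0.56$ times the sum of the normalised third absolute moments, and this sum is at most $\eta$.

*Proof of soundness in Thm. 1.* If some $b_c=0$, the check always fails. Otherwise we distinguish two cases.

*Case I: $\eta>1/200$.* If a batch passes, Cauchy-Schwarz gives
$$\eta^2\le\sum_eK_e^{-1/2}\cdot\sum_e\frac{\sqrt{K_e}}{a_e}\le\frac1{400}\sum_e\frac{\sqrt{K_e}}{a_e}.$$
The last sum then exceeds $2\eta$, while its expectation is at most $\eta$. So each batch passes with probability at most $1/2$, and `Hull` returns $[0,1]$ with probability at least $1-2^{-L}\ge1-\delta$.

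*Case II: $\eta\le1/200$.* Fix $\pi$, and let $f$ be its vector of reachability probabilities in $P$. Then $\gamma$ vanishes on the pairs chosen by $\pi$. Put $\sigma=\mathrm{sd}(\mu^\pi\cdot X)$. By Lem. 2, $\hat P$ is an instance with $v^\pi(\hat P)\ge v^\pi(P)$ unless
$$\|h\|_1>\tfrac14,\qquad\text{or}\qquad2\sum_e|h_e||z_e^\pi\cdot X|>\tfrac\sigma6,\qquad\text{or}\qquad\mu^\pi\cdot X<\tfrac\sigma6 .$$
By (F1)–(F3), these events have probabilities at most $4\eta$, $12\eta$ and $0.567+\eta$. If $\sigma=0$, the last two have probability zero. The total is below $2/3$. The same holds for the reverse inequality.

The upper end of the output is below $v(P)$ only if all of the batches $1,\dots,L$ underestimate a fixed optimal strategy. The lower end is above $v(P)$ only if they all overestimate $\hat\pi$, which is independent of them. Each event has probability at most $(2/3)^L\le\delta/2$. ∎

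### C.3 Controlling All Strategies at Once

From now on, $f$ is the vector of optimal values in $P$, so $\gamma\ge0$. Using (2), define
$$w_\pi=\varepsilon+v(P)-v^\pi(P)=\varepsilon+\mu^\pi\cdot\gamma,\qquad D=\max_\pi\frac{|\mu^\pi\cdot X|}{w_\pi},\qquad\sigma=\max_\pi\frac{\mathrm{sd}(\mu^\pi\cdot X)}{w_\pi}.$$
Here $D$ is random and $\sigma$ is not.

**Lemma 3.** *For each transition $e$ there is a fixed vector $y_e$ with $\mathrm{sd}(y_e\cdot X)\le\sigma$ such that, for every $\pi$ and every outcome of the batch,*
$$|z_e^\pi\cdot X|\le w_\pi\big(2D+|y_e\cdot X|\big).$$

*Proof.* Let $e=(c,t)$. Choose a strategy $\rho$ maximising $\mu^\rho(c)/w_\rho$, and put $y_e=z_e^\rho/w_\rho$. The bound on the standard deviation follows from (F2).

Fix $\pi$. We may assume $\mu^\pi(c)>0$, since otherwise $z_e^\pi=0$. Let $\lambda=\mu^\pi(c)/\mu^\rho(c)$. The choice of $\rho$ gives $\lambda w_\rho\le w_\pi$. By Lem. 2, the vector $z=z_e^\pi-\lambda z_e^\rho$ satisfies $Bz=0$ and $|z|\le\mu^\pi+\lambda\mu^\rho$. Hence both
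$$\nu_\pm=\frac{\mu^\pi+\lambda\mu^\rho\pm z}{1+\lambda}$$
lie in $\mathcal F$. Being a convex combination of the flows of strategies, every $\nu\in\mathcal F$ satisfies $|\nu\cdot X|\le D(\varepsilon+\nu\cdot\gamma)$. Therefore
$$|z\cdot X|\le\tfrac{1+\lambda}2\big(|\nu_+\cdot X|+|\nu_-\cdot X|\big)\le D(w_\pi+\lambda w_\rho)\le2Dw_\pi.$$
Finally, $\lambda|z_e^\rho\cdot X|=\lambda w_\rho|y_e\cdot X|\le w_\pi|y_e\cdot X|$. ∎

Put $Y=\sum_e|h_e||y_e\cdot X|$, so that $\mathbb EY\le\eta\sigma$ by (F2). Apply Lem. 2 to $P+\tau g$, and use Lem. 3 and $|z_e^\pi\cdot\gamma|\le\mu^\pi\cdot\gamma\le w_\pi$. For all $\pi$ and all $\tau$ with $|\tau|\|h\|_1\le1/4$, we obtain
$$\big|v^\pi(P+\tau g)-v^\pi(P)-\tau\mu^\pi\cdot X\big|\le w_\pi\big(4\tau^2\|h\|_1D+2\tau^2Y+2|\tau|\|h\|_1\big).\tag{4}$$

### C.4 Hiding the Noise

**Lemma 4.** *Under the hypotheses of Prop. 3, for each $\tau\in\{-10,10\}$,*
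$$\Pr\big[\|h\|_1\le1/40\ \text{ and }\ v(P+\tau g)>v(P)+\varepsilon\big]\le2\beta .$$

*Proof.* Let $\mathcal G$ be the intersection of this event with $\sum_ea_eh_e^2\le m/\beta$. By (F1) and Markov's inequality, it suffices to show $\Pr[\mathcal G]<\beta$. Suppose otherwise.

Let $\mathbb P_0$ be the law of $(k_c)$ samples from $P$. Let $\mathbb P_1$ be their law when we first draw $g$ conditioned on $\mathcal G$ and then sample from $P+\tau g$. The upper end of the tailored interval is at most $v(P)+\varepsilon$ with probability at least $3/4-\delta$ under $\mathbb P_0$. By soundness, this has probability at most $\delta$ under $\mathbb P_1$. So the total variation distance exceeds $1/2$, which implies $\chi^2(\mathbb P_1\|\mathbb P_0)>1$.

Now let $h'$ be an independent copy of $h$. Expanding the squared likelihood ratio gives
$$1+\chi^2=\mathbb E\Big[\prod_c\Big(1+\tau^2\sum_tP_c(t)h_{(c,t)}h'_{(c,t)}\Big)^{k_c}\ \Big|\ h,h'\in\mathcal G\Big]\le\mathbb E\big[\exp Z\mid h,h'\in\mathcal G\big],$$
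where $Z=100\sum_{e=(c,t)}k_cP_eh_eh'_e$.

Fix $h'\in\mathcal G$, and let $h$ have its unconditioned law. Since $\sum_tP_c(t)h'_{(c,t)}=0$, the variable $Z$ is a sum of independent centred terms: a sample showing $e=(c,t)$ contributes $100(k_c/b_c)h'_e$. Each term is at most $1/2$ in absolute value. The total variance is at most
$$10^4\max_c(k_c/b_c)^2\sum_ea_eh_e'^2\le s^2,\qquad\text{where }s=\beta^2/10 .$$
From $\exp x\le1+x+x^2$ for $|x|\le1$ we get $\mathbb E\exp(2Z)\le\exp(4s^2)$. Also $\mathbb E\exp Z\ge1$. Hence $\mathbb E(\exp Z-1)^2\le\exp(4s^2)-1\le9s^2$. It follows that
$$\chi^2\le\beta^{-2}\,\mathbb E\big[|\exp Z-1|\cdot1_{h'\in\mathcal G}\big]\le3s/\beta^2<1,$$
a contradiction. ∎

### C.5 Proofs of Proposition 3 and Theorem 1

*Proof of Prop. 3.* Call the batch *good* if $\|h\|_1\le10^{-3}$, $Y\le10^{-3}\sigma$, and $v(P\pm10g)\le v(P)+\varepsilon$ for both signs. Since $\eta\le\beta/1000$, Markov's inequality and Lem. 4 show that the batch is good with probability at least $1-6\beta\ge3/4$.

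A good batch has $K_e\ge0.999a_e$, and $a_e\ge10^6$. Thus $\sum_e1/\lfloor\sqrt{K_e}\rfloor\le2\eta$, and the batch passes the check.

For a good batch, take $\pi$ attaining $D$, and choose $\tau=\pm10$ with $\tau\mu^\pi\cdot X=10Dw_\pi$. Since $v^\pi(P+\tau g)-v^\pi(P)\le w_\pi$, inequality (4) gives $10D\le1+0.4D+0.2\sigma+0.02$, that is,
$$9.6\,D\le1.02+0.2\,\sigma.\tag{5}$$

If $\sigma>0$, apply (F3) to a strategy attaining $\sigma$. This shows that $D\ge\sigma/2$ with probability at least $0.61-2\eta>1/4$. So *some* good outcome has $D\ge\sigma/2$, and (5) yields $\sigma\le1/4$. As $\sigma$ is not random, (5) now gives $D\le0.112$ for *every* good outcome. Finally, (4) with $\tau=1$ gives
$$|v^\pi(\hat P)-v^\pi(P)|\le w_\pi(1.004D+0.002\sigma+0.002)\le w_\pi/8 .\qquad∎$$

*Proof of the precision claim in Thm. 1.* Take $\beta=1/(24(L+1))$. For large $C$, every batch meets the hypotheses of Prop. 3. With probability at least $3/4$, its conclusion holds for all $L+1$ batches.

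Write $v=v(P)$. Then $|v(\hat P_j)-v|\le\varepsilon/8$ for all $j$. Let $\Gamma=v-v^{\hat\pi}(P)$. From
$$v-\varepsilon/8\le v^{\hat\pi}(\hat P_0)\le v-\Gamma+(\varepsilon+\Gamma)/8$$
we get $\Gamma\le2\varepsilon/7$. Hence $v^{\hat\pi}(\hat P_j)\ge v-\Gamma-(\varepsilon+\Gamma)/8\ge v-\varepsilon/2$ for all $j$. The output lies within $[v-\varepsilon/2,\,v+\varepsilon/8]$. ∎

## D Proof of the Lower Bound in Theorem 2

We use the race with $\ell=\lfloor m/6\rfloor$. Write $\operatorname{logit}x=\ln(x/(1-x))$. Let $\rho$ be the product of the biases on the first track, and $\alpha^\pi$ the product of the biases that $\pi$ chooses on the second. Then $v^\pi=\rho/(\rho+(1-\rho)\alpha^\pi)$, so
$$\operatorname{logit}v^\pi=\operatorname{logit}\rho-\ln\alpha^\pi.\tag{6}$$

### D.1 Two Indistinguishable Priors

We use [4, Lem. 1] together with Bernstein's estimate for the polynomial approximation of $|x|$, stated there. They give an absolute constant $b>0$ with the following property. For every even $J\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $J$ and which satisfy $\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge b/J$.

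**Lemma 5.** *Let $\ell\ge C$, $0<p\le1/8$ and $0<R\le\ell^{2/3}$. There are priors $\Lambda_0,\Lambda_1$ on instances of the race with all biases in $[p,3p]$ such that:*

1. *With probability at least $0.99$, $\operatorname{logit}v\ge3R$ under $\Lambda_1$. With probability at least $0.99$, $\operatorname{logit}v\le-3R$ under $\Lambda_0$.*
2. *For $n\le\ell^2/(CpR^2\log\ell)$, the two resulting laws of $n$ samples per pair have total variation distance at most $1/\ell$.*

*Proof.* Put $J=2\lceil\log_2\ell\rceil$ and $M=16JR/(b\ell)$. For large $\ell$, we have $M\le\min\{1/4,\,b/(2J)\}$. Under $\Lambda_r$, draw $\theta_1/M,\dots,\theta_\ell/M$ independently from $\nu_r$, and give the coins of $s_i$ the biases $2p(1\pm\theta_i)$. Then $\min_\pi\alpha^\pi=(2p)^\ell\exp(-\Phi)$, where $\Phi=-\sum_i\ln(1-|\theta_i|)$.

*Values.* Since $t\le-\ln(1-t)\le t+t^2$ on $[0,1/4]$, the mean of $\Phi$ under $\Lambda_1$ exceeds that under $\Lambda_0$ by at least $\ell(bM/J-M^2)\ge8R$. Let $\Phi^*$ be the midpoint of the two means.

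Under both priors, give every coin of the first track the bias $q$ defined by $\operatorname{logit}(q^\ell)=\ell\ln(2p)-\Phi^*$. As $0\le\Phi^*\le-\ell\ln(1-M)$, we have $p\le2p(1-M)2^{-1/\ell}\le q\le2p$. By (6), $\operatorname{logit}v=\Phi-\Phi^*$. The variance of $\Phi$ is at most $4\ell M^2=O(R^2J^2/\ell)$, so Chebyshev's inequality gives the first claim.

*Data.* Let $W_\theta$ be the likelihood ratio of the $2n$ tosses at one state $s_i$, relative to $\theta_i=0$. With expectations taken under $\theta_i=0$,
$$\mathbb E[W_\theta W_{\theta'}]=(1+\kappa\theta\theta')^{2n},\qquad\text{where }\kappa=\frac{2p}{1-2p}\le3p .$$
Let $\bar W_r$ be the average of $W_\theta$ under $\Lambda_r$. In the binomial expansion, all terms up to order $J$ cancel, so
$$\mathbb E(\bar W_1-\bar W_0)^2\le4\sum_{j>J}\binom{2n}j(3pM^2)^j\le4\sum_{j>J}\Big(\frac{18npM^2}j\Big)^j.$$
The hypothesis on $n$ implies $18npM^2\le J/4$. The right side is then at most $\frac43\cdot4^{-J}$, so the total variation distance at $s_i$ is at most $2^{-J}\le\ell^{-2}$.

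The data at different states are independent, and those on the first track have the same law under both priors. Summing over $i$ gives the second claim. ∎

Put $\varepsilon=\min\{R,1\}/2$. Call an instance *high* if all its biases lie in $[p,3p]$ and $\operatorname{logit}v\ge3R$. All its transition probabilities are then at least $p$. We claim:
$$\text{if }\mathrm{OPT}(P,\varepsilon)\le k\text{ for all high }P,\quad\text{then}\quad N(m,p,k)>\frac{\ell^2}{CpR^2\log\ell}.\tag{7}$$

Indeed, take a sound procedure that attains $\varepsilon$ at all high instances. Consider the event that its interval has length at most $\varepsilon$ and contains a point of logit at least $3R$. Under $\Lambda_1$, this has probability at least $0.99\cdot0.65>0.6$.

The points with logits $\pm3R$ are at distance $\tanh(3R/2)\ge0.9\min\{R,1\}>\varepsilon$. So on this event the interval misses every value of logit at most $-3R$. Under $\Lambda_0$, the event therefore has probability at most $0.01+\delta\le0.11$. The second claim of Lem. 5 now gives (7).

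### D.2 Two Tailored Procedures

Fix a high instance $P$ and an optimal strategy $\pi^*$ for it. Let $I^\pi$ be the set of coins that $\pi$ chooses on the second track. Apply Lem. 1 to all $d=3\ell$ coins, with the biases of $P$ as $p_j$, with $I_1$ the first track, and with $I_2=I^{\pi^*}$.

Let $Q$ satisfy (1). In both $P$ and $Q$ we have $\rho\le1/2$, and in this range $\operatorname{logit}\rho$ is $2$-Lipschitz in $\ln\rho$. By (6), for every $\pi$,
$$|\operatorname{logit}v^\pi(Q)-\operatorname{logit}v^\pi(P)|\le2\Big|\sum_{j\in I_1}\ln(1+x_j)\Big|+\Big|\sum_{j\in I^\pi}\ln(1+x_j)\Big|.\tag{8}$$

*Testing all coins.* The right side of (8) is at most $4\|x\|_1\le4\sqrt d\,\|x\|_2$. By (1), this is at most $R_1:=C\ell^{3/4}/\sqrt{kp}$. If $R_1\le1$, choose $R=R_1$. The inverse of the logit is $\frac14$-Lipschitz, so $|v(Q)-v(P)|\le R/4=\varepsilon/2$. Hence $\mathrm{OPT}(P,\varepsilon)\le k$, and (7) gives
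$$N(m,p,k)=\Omega\big(\sqrt\ell\,k/\log\ell\big)\qquad\text{if }R_1\le1.\tag{9}$$

*Verifying one strategy.* For $\pi=\pi^*$, use $|\ln(1+x_j)-x_j|\le x_j^2$. By (1) and $kp\ge1$, the right side of (8) is at most $R_2:=C\sqrt{\ell/(kp)}$. Choose $R=\max\{R_2,1\}$, which is at most $\ell^{2/3}$ for large $\ell$. Then $\varepsilon=1/2$ and $\operatorname{logit}v(Q)\ge3R-R>0$, so $v(Q)\in[1/2,1]$. Hence $\mathrm{OPT}(P,\varepsilon)\le k$, and (7) gives
$$N(m,p,k)=\Omega\big(\min\{\ell k,\ \ell^2/p\}/\log\ell\big).\tag{10}$$

*Combining the bounds.* We have
$$\min\{\ell k,\ \sqrt\ell\,k+\ell^2/p\}\le\sqrt\ell\,k+\min\{\ell k,\ \ell^2/p\}.$$
If $R_1\le1$, then (9) and (10) cover the two summands. If $R_1>1$, then $\sqrt\ell\,k<C^2\ell^2/p$, so the first summand is at most a constant times the second, and (10) suffices. Since $\ell=\lfloor m/6\rfloor$, this proves the lower bound. Each of the two arguments uses a single value of $\varepsilon$, so the procedure may be told this value. ∎
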